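\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Ray}{Ray}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spl}{sp}

\begin{document}

\title{Approximating Weighted Submanifolds with Riemannian Variational Autoencoders beyond the Injectivity Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
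\maketitle

\begin{abstract}
Directions, rotations, shapes and covariance matrices are data that live on a known Riemannian manifold $M$. The Riemannian variational autoencoder (rVAE) of Miolane and Holmes models such data by feeding the output of a neural network to the exponential map of $M$. Its approximation theorem covers targets inside the domain where this map is invertible, and gives no network size. Later results on generative networks give sizes governed by the full dimension $D$ of $M$. In this paper we let the decoder leave that domain, and we show that long geodesics then do part of the work of the network. We count the parameters that a ReLU decoder needs to approximate every probability measure on a compact region to Wasserstein accuracy $\eps$. Order $\eps^{-D/2}$ suffices on every complete manifold, and it is necessary on Hadamard manifolds and for Euclidean decoders. On every compact manifold of dimension $D\ge2$, order $\eps^{-(D-1)/2}$ suffices. On a compact symmetric space of rank $r<D$, the exact order is $\eps^{-(D-r)/2}$. On compact flat or negatively curved manifolds, order $\log(1/\eps)$ suffices, and it is necessary when the curvature is constant. The upper bounds rest on the ergodic theorem for the geodesic flow.
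\end{abstract}

\section{Introduction}

Many measurements are constrained to a curved space. A fibre direction in diffusion imaging is a point of a projective plane, the dihedral angles of a molecule form a point of a torus, and a brain connectome is a symmetric positive definite (SPD) matrix. Miolane and Holmes \cite{MH} introduced the rVAE as a generative model for such data. A Gaussian latent variable is decoded by a neural network into a tangent vector at a base point $\mu$, and the exponential map $\Exp_\mu$ carries this vector to the manifold.

Their expressiveness result \cite[Proposition 1]{MH} says that an rVAE can approximate a weighted submanifold in the 2-Wasserstein distance under two hypotheses. The target must be the image of a truncated Gaussian by an embedding, and it must lie in the domain where $\Exp_\mu$ is bijective. The second hypothesis is automatic on Hadamard manifolds, which leads them to favour such metrics. The size of the decoder is left open. How large must it be, and how does the answer depend on the geometry? We find that the non-injectivity of $\Exp_\mu$ is a resource, and that Hadamard manifolds are the worst case.

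\subsection{Related Work}

We compare earlier approximation results through three questions:
\begin{itemize}
\item Does the model generate points of the manifold itself?
\item Is there a bound on the size of the network, and is it optimal?
\item Does the geometry reduce this size below what the dimension dictates?
\end{itemize}

\subsubsection{Generators with Euclidean Outputs}

ReLU networks can turn low-dimensional noise into high-dimensional distributions \cite{BT,PEB}. Yang, Li and Wang \cite{YLW} reach accuracy $\eps$ for all laws on a $D$-dimensional cube with $O(\eps^{-D})$ parameters. For laws on a compact $D$-dimensional submanifold they need $O(\eps^{-s})$ parameters, for any $s>D$. Dahal et al.\ \cite{Dahal} treat densities bounded above and below on a compact manifold, with bounded weights and width $O(\eps^{-D/\alpha})$ for some $\alpha\in(0,1)$. Huang et al.\ \cite{Huang} show that order $\eps^{-D}$ iterations of one fixed ReLU layer are necessary and sufficient on the cube.

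For functions, the bit extraction technique \cite{BMM} doubles the approximation exponent \cite{YZ,Siegel,Yang}. We use Siegel's theorem \cite{Siegel} for this purpose, and the factor $1/2$ in our exponents comes from it. We also use two known devices that appear in \cite{Huang}: composing a Hilbert curve with a quantile function, and bounding a family of generated laws through random test points and the sign counts of \cite{GJ}.

\subsubsection{Networks with Exponential or Periodic Maps}

Khrulkov and Oseledets \cite{KO} use the surjectivity of the exponential map to prove that generators can approximate compact manifolds. Networks with an exponential output layer are studied in \cite{KB,KP,Ela}. In these works the exponential map serves as a chart or as a surjection from a bounded set.

Periodic or floor activations can reduce the size of a network drastically. Yarotsky and Zhevnerchuk \cite{YZ} approximate H\"older functions with $O(\log^2(1/\eps))$ weights. Shen, Yang and Zhang \cite{SYZ} read the $k$-th digit of a single weight by multiplying it by $2^k$, and Yarotsky \cite{Yar} uses dense windings of tori. On a flat torus our construction is such a digit lookup, with $\Exp_\mu$ as the only periodic operation. On a general compact manifold there is no periodicity. To our knowledge, the geodesic flow has not been used before to improve an approximation rate.

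\subsection{Contribution and Outline}

After recalling the model in Section~\ref{sec:model}, we state our main result in Section~\ref{sec:main}. It removes both hypotheses of \cite[Proposition 1]{MH} and bounds the size of the decoder. Its main new content is the gain of one dimension on every compact manifold, the exact exponent $(D-r)/2$ on symmetric spaces, and the logarithmic size in negative curvature. Section~\ref{sec:comp} shows that no ReLU generator with Euclidean outputs can match these sizes. Complete proofs are in the supplementary materials.

\section{Riemannian Variational Autoencoders (rVAE)}\label{sec:model}

Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension $D\ge1$, without boundary, with distance $d_M$. A \emph{decoder} is a fully connected network
\[
f_\theta:\R^L\to\R^D\simeq T_\mu M ,
\]
that is, a composition of affine maps separated by a coordinatewise activation. Its \emph{size} is the total number of entries of its weight matrices and bias vectors. These entries are arbitrary real numbers. The activation is the ReLU $x_+=\max(x,0)$ or the softplus $\spl(x)=\log(1+e^x)$. Both are used in \cite{MH}.

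The rVAE draws $Z\sim N(0,\mathbb I_L)$, forms the point $\Exp_\mu(f_\theta(Z))$, and adds observation noise. As in \cite{MH}, expressiveness concerns the model before the noise. We write
\[
\nu_{\mu,\theta}=\text{the law of }\Exp_\mu(f_\theta(Z)).
\]
The prior is never truncated.

\section{Expressiveness of rVAE}\label{sec:main}

\subsection{Weighted submanifolds and decoder complexity}

A weighted submanifold of $M$ is a submanifold together with a probability measure on it. Two of them are compared through their measures, with the Wasserstein distance
\[
W_p(\nu,\nu')=\inf\Big\{\big(\mathbb E\,d_M(X,X')^p\big)^{1/p}:\ X\sim\nu,\ X'\sim\nu'\Big\}.
\]
We allow every probability measure as a target. This includes weighted submanifolds of any dimension and topology.

\begin{definition}[Decoder complexity]
Fix $L\ge1$, $1\le p<\infty$, and a compact set $K\subset M$ with nonempty interior. We denote by $S(\eps)$ the least $P$ with the following property. For every probability measure $\nu$ on $K$, there are a base point $\mu\in K$ and a ReLU decoder of size at most $P$ such that $W_p(\nu,\nu_{\mu,\theta})\le\eps$.
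\end{definition}

When $M$ is compact one may take $K=M$. Constants may depend on $M,K,L,p$, but never on $\eps$ or $\nu$.

\subsection{Weighted submanifold approximation results}

A Hadamard manifold is complete, simply connected and of nonpositive curvature. The rank of a compact symmetric space is the dimension of its maximal flat totally geodesic tori.

\begin{theorem}\label{thm:main}
The following estimates hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] For every $M$, we have $S(\eps)=O(\eps^{-D/2})$.
\item[(b)] If $M$ is compact and $D\ge2$, then $S(\eps)=O(\eps^{-(D-1)/2})$.
\item[(c)] Let $M=M_c\times M_h$ be the product of a compact symmetric space of rank $r$ and a Hadamard manifold, where either factor may be a point. If $r<D$, then
\[
S(\eps)\asymp\eps^{-(D-r)/2}.
\]
\item[(d)] If $M$ is compact and almost every geodesic ray is dense in $M$, then $S(\eps)=O(\log(1/\eps))$. This applies to all compact flat manifolds and all compact manifolds of negative sectional curvature. If $M$ is compact with constant nonpositive curvature, then
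\[
S(\eps)\asymp\log(1/\eps).
\]
\end{enumerate}
The upper bounds are attained by networks of width $O(D)$, and they also hold for softplus decoders.
\end{theorem}

\begin{proof}
The upper bounds are proved in Sections~\ref{sec:steer} and~\ref{sec:upper}, and the lower bounds in Sections~\ref{sec:poly} and~\ref{sec:log}.
\end{proof}

By (c), the bound (a) is attained on every Hadamard manifold and the bound (b) on the round sphere. The case $r=D$ left out of (c) is the flat torus, which is covered by (d).

\begin{corollary}
On every $M$ and for every $L\ge1$, the laws $\nu_{\mu,\theta}$ are $W_p$-dense among the probability measures with finite $p$-th moment, for either activation.
\end{corollary}

\begin{proof}
Move the mass outside a large closed ball to its centre, and apply (a) on that ball.
\end{proof}

For $p=2$ this contains the approximation statement of \cite[Proposition 1]{MH}. Neither that statement nor Theorem~\ref{thm:main} guarantees an injective decoder. In the absence of conjugate points, for instance on SPD matrices, flat tori and negatively curved manifolds, we can obtain a true weighted submanifold at the same cost.

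\begin{proposition}\label{prop:emb}
Suppose that $M$ has no conjugate points and that $D\ge2L+1$. Then the upper bounds of Theorem~\ref{thm:main} are attained by softplus decoders for which $\Exp_\mu\circ f_\theta$ is a smooth embedding of $\R^L$ into $M$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:finish}.
\end{proof}

\subsection{Examples and interpretation}

Theorem~\ref{thm:main} gives the exact order for the usual data spaces with their standard metrics.
\begin{center}
\begin{tabular}{lll}
Manifold & Dimension $D$ & Order of $S(\eps)$\\ \hline
Euclidean or hyperbolic space & $D$ & $\eps^{-D/2}$\\
$\mathrm{SPD}(n)$, log-Euclidean or affine-invariant & $n(n+1)/2$ & $\eps^{-D/2}$\\
Spheres and projective spaces, $D\ge2$ & $D$ & $\eps^{-(D-1)/2}$\\
Rotations $SO(n)$, $n\ge3$ & $n(n-1)/2$ & $\eps^{-(D-\lfloor n/2\rfloor)/2}$\\
Grassmannian of $k$-planes in $\R^n$, $4\le 2k\le n$ & $k(n-k)$ & $\eps^{-(D-k)/2}$\\
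Flat tori, compact hyperbolic manifolds & $D$ & $\log(1/\eps)$
\end{tabular}
\end{center}
The order depends on the metric and not only on the topology. It is $\eps^{-1/2}$ on the round $S^2$, and at most $\log(1/\eps)$ for Donnay's metric on $S^2$, whose geodesic flow is ergodic \cite{Donnay}.

The mechanism is the following. Cut the latent space into $N$ cells, and let the decoder output $wB^kv_k$ on the $k$-th cell. The factor $B^k$ costs only $O(\log N)$ parameters. We show that the single number $w$ can place all $N$ points at once, each near any prescribed point of its own geodesic. The rest of the network only has to select a geodesic that passes near each target point.

This selection is a problem of dimension at most $D-1$, and it disappears when one geodesic is dense. On a symmetric space a typical geodesic fills a flat torus of dimension $r$, and the tori through $\mu$ form a family of dimension $D-r$. The torus depends algebraically on the tangent vector, however long that vector is. This is why no further gain is possible there.

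\section{Comparison of rVAE with Euclidean and projected VAE}\label{sec:comp}

The experiments of \cite{MH} compare the rVAE with a VAE in an ambient Euclidean space, and with the same VAE projected back on the manifold. Both alternatives need more parameters.

\begin{proposition}\label{prop:ext}
Let $M$ be a compact submanifold of $\R^J$ of dimension $D$. Let $\Pi:\R^J\to\R^J$ be a semialgebraic map, such as the identity or a radial projection on the unit sphere. Suppose that every probability measure on $M$ is within Euclidean $W_1$-distance $\eps$ of the law of $\Pi(f_\theta(Z))$, for some ReLU network $f_\theta:\R^L\to\R^J$ of size at most $P$. Then $P\ge c\,\eps^{-D/2}$ for small $\eps$, where $c>0$ depends only on $M$ and $\Pi$.
\end{proposition}

\begin{proof}
See the end of Section~\ref{sec:poly}.
\end{proof}

Thus parts (b) and (d) of Theorem~\ref{thm:main} improve on the sizes in \cite{YLW,Dahal}, and also on every bound valid for all targets that could be proved for those generators.

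\section{Conclusion}

We determined the optimal size of an rVAE decoder on compact symmetric spaces, Hadamard manifolds, their products, and compact flat and hyperbolic manifolds. We also showed that compactness always saves at least one dimension.

These are statements about the number of real parameters. As with other bit extraction results, the weights are very large and very precise, and we claim no saving in bits and no guarantee on training. The lower bounds are for ReLU decoders. In variable negative curvature we prove only the upper bound, and the exact order on a general compact manifold remains open.

\appendix
\section*{Supplementary Materials}

The letters $C,c$ denote positive constants that may change from line to line. We write $|E|$ for the Lebesgue measure of a set $E$.

\section{Elements of Network Theory and Riemannian Geometry}

\subsection{Two results on networks}

The first result is the one-dimensional case of \cite[Theorem 2]{Siegel}; see also \cite[Theorem 2.2]{Yang}.

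\begin{fact}\label{fact:siegel}
Let $1\le p,q<\infty$ and $0<s\le1$ satisfy $1/q-1/p<s$. Let $F:[0,1]\to\R$ satisfy $\|F\|_{L^q}\le1$ and
\[
\|F(\cdot+\delta)-F\|_{L^q(0,1-\delta)}\le\delta^s\qquad(0<\delta<1),
\]
so that $F$ lies in a fixed ball of the Besov space $B^s_{q,\infty}$. For every sufficiently large $\Lambda$, there is a ReLU network $g$ of width bounded by an absolute constant and of depth $\Lambda$ with $\|F-g\|_{L^p(0,1)}\le C\Lambda^{-2s}$. Here $C$ and the threshold on $\Lambda$ depend only on $p,q,s$.
\end{fact}

The second is Warren's bound, in the form of \cite[Corollary 2.1]{GJ}.

\begin{fact}\label{fact:warren}
A family of $s\ge P$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables takes at most $(8e\Delta s/P)^P$ sign vectors in $\{-,0,+\}^s$.
\end{fact}

\subsection{Compact symmetric spaces}\label{sec:sym}

We recall standard facts from \cite[Chapters IV, V and VII]{Helgason}. Let $M_c$ be a compact symmetric space of dimension $D_c$ and rank $r$. Let $G$ be the identity component of its isometry group, and $H$ the stabilizer of a point $o$. The Lie algebra of $G$ splits as $\fh\oplus\fp$, with $\fp\simeq T_oM_c$ and $\Exp_o v=\exp(v)\cdot o$. If $s_x$ is the geodesic symmetry at $x$, then $s_xs_o=\exp(2v)$ whenever $x=\Exp_ov$.

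The maximal abelian subspaces of $\fp$ are called Cartan subspaces. They have dimension $r$, they cover $\fp$, and they form a single $H$-orbit, of dimension $D_c-r$. For a Cartan subspace $\fa$, the set $\Exp_o(\fa)$ is a flat torus, the quotient of $\fa$ by a lattice. There is a finite set of nonzero linear forms $\alpha$ on $\fa$ such that
\begin{equation}\label{eq:roots}
\fp=\fa\oplus\bigoplus_\alpha\fp_\alpha,\qquad (\ad a)^2=-\alpha(a)^2\ \text{ on }\fp_\alpha\quad(a\in\fa).
\end{equation}
A vector $a\in\fa$ is regular if all $\alpha(a)$ are nonzero. In that case $[\fh,a]=\bigoplus_\alpha\fp_\alpha$, and the orbit $\Ad(H)a$ has dimension $D_c-r$.

The quotient of $H$ by the centralizer of $\fa$ also has dimension $D_c-r$. Counting dimensions, we obtain:
\begin{equation}\label{eq:null}
\text{if $Y\subset\fa$ lies in countably many affine hyperplanes, then $\Ad(H)Y$ is null in $\fp$.}
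\end{equation}

\section{Steering Many Geodesics with One Weight}\label{sec:steer}

In this section $M_1$ is a compact manifold of positive dimension. For a tangent vector $v$, let $\gamma_v(t)=\Exp(tv)$ and $\Ray(v)=\gamma_v([0,\infty))$. For an open set $U$ and $\ell>0$, let
\[
T(v,U,\ell)=\{t\ge0:\ \gamma_v([t,t+\ell])\cap U=\emptyset\}.
\]
The upper density of a set $T\subset[0,\infty)$ is $\limsup_{R\to\infty}|T\cap[0,R]|/R$.

\begin{definition}[Typical vector]
A vector $v\ne0$ is \emph{typical} if, for every open set $U$ that meets $\Ray(v)$, the upper density of $T(v,U,\ell)$ tends to $0$ as $\ell\to\infty$.
\end{definition}

\begin{lemma}\label{lem:typ}
For almost every $\mu\in M_1$, almost every $v\in T_\mu M_1$ is typical.
\end{lemma}

\begin{proof}
Typicality is invariant under positive scaling. By Fubini's theorem, it suffices to prove it for almost every unit vector, with respect to the Liouville measure. This measure is finite and invariant under the geodesic flow. It also suffices to treat one set $U$ from a countable base of the topology.

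Let $E_\ell$ be the set of unit vectors $v$ such that $\gamma_v([0,\ell])$ misses $U$, and let $E_\infty=\bigcap_\ell E_\ell$. The flow maps $E_\infty$ into itself at positive times. Since it preserves a finite measure, $E_\infty$ is invariant up to null sets.

By Birkhoff's theorem, for almost every $v$ and every integer $\ell$, the set $T(v,U,\ell)$ has density $\mathbb E[\mathbf 1_{E_\ell}\mid\mathcal I](v)$, where $\mathcal I$ is the invariant $\sigma$-algebra. As $\ell\to\infty$, this decreases almost everywhere to $\mathbb E[\mathbf 1_{E_\infty}\mid\mathcal I](v)=\mathbf 1_{E_\infty}(v)$. The limit vanishes if $\Ray(v)$ meets $U$.
\end{proof}

The next lemma needs no ergodicity and no relation between the vectors, which may coincide.

\begin{lemma}[Steering]\label{lem:steer}
Let $v_1,\dots,v_N$ be typical vectors, and let $U_k$ be an open set that meets $\Ray(v_k)$. For every sufficiently large $B$, there is $w\in[0,1]$ such that
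\[
\Exp(wB^kv_k)\in U_k\qquad\text{for all }k=1,\dots,N.
\]
\end{lemma}

\begin{proof}
Write $\gamma_k=\gamma_{v_k}$. Choose a small ball $U_k'\subset U_k$ centred on $\Ray(v_k)$, and $\delta\in(0,1)$, such that $\gamma_k(t)\in U'_k$ implies $\gamma_k([t,t+\delta])\subset U_k$ for all $k$. We prove the following claim by induction on $k=0,\dots,N$.

\emph{There is $\beta_k>0$ such that, for all large $B$, the interval $[0,1]$ contains disjoint intervals of length $\delta B^{-k}$ and of total length at least $\beta_k$, whose points $w$ satisfy $\gamma_j(wB^j)\in U_j$ for $1\le j\le k$.}

For $k=0$, take $[0,\delta]$. Assume the claim for some $k<N$. Choose $\ell$ such that $T=T(v_{k+1},U'_{k+1},\ell)$ has upper density less than $\beta_k/4$. This choice does not depend on $B$.

Dilate the intervals by $B^{k+1}$. They now lie in $[0,B^{k+1}]$, each has length $\delta B$, and their total length is at least $\beta_kB^{k+1}$. Remove from each interval its final segment of length $\ell+1$, and then remove $T$. For large $B$, the first operation removes at most a quarter of the total length, and the second removes at most $\beta_kB^{k+1}/4$. The remaining set $E$ therefore satisfies $|E|\ge\beta_kB^{k+1}/2$.

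If $t\in E$, then $[t,t+\ell+1]$ lies in a dilated interval. Since $t\notin T$, it contains an interval of length $\delta$ that $\gamma_{k+1}$ maps into $U_{k+1}$. A maximal $(\ell+2)$-separated subset of $E$ has at least $|E|/(2(\ell+2))$ points, and the intervals attached to these points are disjoint. Undoing the dilation proves the claim for $k+1$, with $\beta_{k+1}=\delta\beta_k/(4(\ell+2))$.
\end{proof}

\section{Proof of the Upper Bounds}\label{sec:upper}

\subsection{Sweeping a manifold with geodesics}

\begin{definition}[Sweeping]
A compact manifold $M_1$ is \emph{swept in dimension $e$} if the following holds for almost every $\mu\in M_1$. There are a constant $C$ and a map $\sigma_1:M_1\to T_\mu M_1$, with values in a Lipschitz image of $[0,1]^e$, such that for each $x\in M_1$,
\begin{equation}\label{eq:sweep}
\dist(x,\Ray(v))\le C\,|v-\sigma_1(x)|\qquad\text{for almost every }v\in T_\mu M_1 .
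\end{equation}
For $e=0$, the map $\sigma_1$ is constant.
\end{definition}

\begin{lemma}\label{lem:sweep}
Let $M_1$ be compact, of dimension $D_1$.
\begin{enumerate}
\item[(i)] If almost every ray is dense, then $M_1$ is swept in dimension $0$. This holds if $M_1$ is flat or negatively curved.
\item[(ii)] If $D_1\ge2$, then $M_1$ is swept in dimension $D_1-1$.
\item[(iii)] If $M_1$ is symmetric of rank $r$, then it is swept in dimension $D_1-r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The left side of \eqref{eq:sweep} vanishes for almost all $\mu$ and $v$. A compact flat manifold is covered by a flat torus (Bieberbach), in which almost every ray is dense (Kronecker). In negative curvature the geodesic flow is ergodic \cite{Anosov}, so almost every ray is dense.

We make two remarks for the other cases. Since $M_1$ has finite diameter, it suffices to check \eqref{eq:sweep} for $v$ within a fixed distance of $\sigma_1(x)$. Also, a compact submanifold of dimension $e\ge1$ of a vector space lies in a Lipschitz image of $[0,1]^e$. To see this, place finitely many charts on disjoint subcubes and extend each coordinate to a Lipschitz function.

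(ii) Write $x=\Exp_\mu(t\sigma_1(x))$, with $\sigma_1(x)$ a unit vector and $0\le t\le\operatorname{diam}M_1$. The map $\Exp_\mu$ is Lipschitz on bounded sets, so $\Exp_\mu(tv)$ is within $C|v-\sigma_1(x)|$ of $x$.

(iii) If $r=D_1$, then $M_1$ is flat and (i) applies. Otherwise we use Section~\ref{sec:sym}, with $\mu=o$ by homogeneity. Fix a Cartan subspace $\fa$ and a regular $a_0\in\fa$. Write $x=h\cdot y$ with $h\in H$ and $y\in\Exp_o(\fa)$, and put $\sigma_1(x)=\Ad(h)a_0$. These values lie in an orbit of dimension $D_1-r$.

The map $(X,a)\mapsto\Ad(\exp X)a$ from $\fh\times\fa$ to $\fp$ is a submersion at $(0,a_0)$. Hence every $v$ close enough to $\sigma_1(x)$ can be written
\[
v=\Ad(h\exp X)\,a,\qquad a\in\fa,\quad |X|\le C|v-\sigma_1(x)|.
\]
The vectors $a$ whose ray is not dense in the torus $\Exp_o(\fa)$ lie in countably many hyperplanes. By \eqref{eq:null}, for almost every such $v$, the ray of $v$ is dense in $h\exp(X)\cdot\Exp_o(\fa)$. This torus contains $h\exp(X)\cdot y$, which is within $C|X|$ of $x$.
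\end{proof}

\subsection{Construction of the decoder}

\begin{proposition}\label{prop:core}
Let $M=M_1\times M_2$, where $M_1$ is compact and swept in dimension $e$, and $M_2$ is complete. Either factor may be a point, with $e=0$ if $M_1$ is. Put $d=e+\dim M_2$, and let $\lambda$ be a probability measure on $[0,1]$ with bounded density. There are $\mu\in K$ and a compact set $K'\subset M$ with the following property.

For every probability measure $\nu$ on $K$ and every $\eps\in(0,1/2)$, there is a ReLU network $\Phi:\R\to T_\mu M$ of width $O(D)$ and depth $O(\eps^{-d/2}+\log(1/\eps))$ such that $\Exp_\mu\circ\Phi$ takes its values in $K'$ and
\[
W_p\big(\nu,(\Exp_\mu\circ\Phi)_\#\lambda\big)\le C\eps .
\]
\end{proposition}

\begin{proof}
We write $x=(x',x'')$ and $v=(v',v'')$ for the two components. If $M_1$ is a point, everything that concerns the first component is omitted. Since $K$ has positive volume, we can choose $\mu\in K$ such that both Lemma~\ref{lem:typ} and the sweeping property hold at $\mu'$.

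For $x\in K$, let $\sigma(x)=(\sigma_1(x'),\sigma_2(x''))$, where $\sigma_2(x'')$ is a shortest vector that $\Exp_{\mu''}$ maps to $x''$. The set $\sigma(K)$ lies in a Lipschitz image of $[0,1]^d$. If $d\ge1$, composing with Hilbert's curve gives a curve $\Gamma:[0,1]\to T_\mu M$, H\"older of exponent $1/d$, whose image contains $\sigma(K)$. If $d=0$, let $\Gamma$ be constant. Choose $s(x)\in[0,1]$ with $\Gamma(s(x))=\sigma(x)$, and a box $Q$ that contains the image of $\Gamma$.

\medskip\noindent\emph{Step 1: one target point per cell.}
Take an $\eps$-net $y_1,\dots,y_n$ of $K$ with $n\le C\eps^{-D}$, ordered so that $s(y_i)$ is nondecreasing. There are weights $a_i$ with $W_p(\nu,\sum_i a_i\delta_{y_i})\le\eps$. Let $N=2^b$ be the least power of two with $N\ge n\eps^{-p}$, so that $b=O(\log(1/\eps))$. For $1\le k\le N$, put
\[
I_k=[(k-1)/N,\,k/N),\qquad m_k=\lambda(I_k)\le C/N .
\]
Let $x_k=y_i$, where $i$ is the least index with $a_1+\dots+a_i\ge m_1+\dots+m_k$. Then $s(x_k)$ is nondecreasing in $k$.

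Cut $[0,1]$ into consecutive pieces of lengths $a_i$, and also into consecutive pieces of lengths $m_k$. This couples $\sum a_i\delta_{y_i}$ with $\sum m_k\delta_{x_k}$. The two points differ only on those pieces of the second partition that contain a cut of the first in their interior. These have total length at most $Cn/N\le C\eps^p$. Hence
\begin{equation}\label{eq:s1}
W_p\Big(\nu,\sum_km_k\delta_{x_k}\Big)\le C\eps .
\end{equation}

\medskip\noindent\emph{Step 2: selecting the geodesics.}
Let $\bar s$ be the nondecreasing function equal to $s(x_k)$ on $I_k$. Let $F=\Gamma\circ\bar s$, which equals $\sigma(x_k)$ on $I_k$. If $d\ge1$, then
\[
\int_0^{1-\delta}|F(t+\delta)-F(t)|^d\,dt\le C\int_0^{1-\delta}\big(\bar s(t+\delta)-\bar s(t)\big)\,dt\le C\delta .
\]
Apply Fact~\ref{fact:siegel} to each coordinate of $F$, with $q=d$ and smoothness $1/d$. Its condition reads $1/d-1/p<1/d$, which is true. We get a network $g$ of width $O(D)$ and depth $O(\eps^{-d/2})$ with $\|g-F\|_{L^p}\le\eps$. One more layer clips $g$ to $Q$ without increasing the error. If $d=0$, take the constant $g=F$.

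Averaging over $\tau\in(0,1)$, we find a value of $\tau$ such that
\[
\frac1N\sum_k\Big|g\Big(\frac{k-1+\tau}N\Big)-\sigma(x_k)\Big|^p\le\eps^p .
\]
Put $v_k=g((k-1+\tau)/N)+(\xi,0)$, where $\xi\in T_{\mu'}M_1$ and $|\xi|\le\eps$. We choose $\xi$ so that every $v'_k$ is typical and satisfies \eqref{eq:sweep} for the point $x'_k$. This is possible because each of these finitely many conditions excludes a null set. Since $m_k\le C/N$,
\begin{equation}\label{eq:s2}
\sum_km_k|v_k-\sigma(x_k)|^p\le C\eps^p .
\end{equation}

\medskip\noindent\emph{Step 3: moving along the geodesics.}
By \eqref{eq:sweep}, the open ball $U_k\subset M_1$ of centre $x'_k$ and radius $C|v'_k-\sigma_1(x'_k)|+\eps$ meets $\Ray(v'_k)$. Take $B\ge1$ and $w$ from Lemma~\ref{lem:steer}, and put
\[
u_k=(wB^kv'_k,\ v''_k).
\]
The vectors $v''_k$ lie in the projection $Q''$ of $Q$, on which $\Exp_{\mu''}$ is Lipschitz. Therefore $d_M(\Exp_\mu u_k,x_k)\le C(|v_k-\sigma(x_k)|+\eps)$. With \eqref{eq:s1} and \eqref{eq:s2}, this gives
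\begin{equation}\label{eq:s3}
W_p\Big(\nu,\sum_km_k\delta_{\Exp_\mu u_k}\Big)\le C\eps .
\end{equation}

\medskip\noindent\emph{Step 4: the network.}
Let $\eta=\eps^p/N$ and $I_k^\circ=[(k-1)/N,\,k/N-\eta]$. We build $\Phi$ so that it equals $u_k$ on $I_k^\circ$. Real quantities are carried from one layer to the next by the identity $x=x_+-(-x)_+$.

Let $\chi(t)=[(t-\frac12+\eta)_+-(t-\frac12)_+]/\eta$. Starting from $t_0=t$, compute
\begin{equation}\label{eq:bits}
\omega_j=\chi(t_{j-1}),\qquad t_j=2t_{j-1}-\omega_j\qquad(j=1,\dots,b).
\end{equation}
Suppose that $t\in I_k^\circ$. By induction, $t_{j-1}$ is the fractional part of $2^{j-1}t$. It is not in $(\frac12-\eta,\frac12)$, for otherwise $t$ would lie less than $\eta$ to the left of a multiple of $1/N$. So the $\omega_j$ are binary digits, and $k-1=\sum_j\omega_j2^{b-j}$.

The network first runs \eqref{eq:bits} and accumulates $\sum_j\omega_j2^{-j}=(k-1)/N$. It adds $\tau/N$, applies $g$, and adds $(\xi,0)$. This produces $v_k$, while a copy of $t$ is carried along.

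It then runs \eqref{eq:bits} a second time. Let $Y=B^N\max_k|v'_k|$. Starting from $y=v'_k$, step $j$ performs the coordinatewise update
\[
y\ \leftarrow\ y+\big(B^{2^{b-j}}-1\big)\Big[\big(y-Y(1-\omega_j)\big)_+-\big(-y-Y(1-\omega_j)\big)_+\Big].
\]
As long as $|y|\le Y$, the bracket equals $y$ if $\omega_j=1$ and $0$ if $\omega_j=0$. So $y$ is multiplied by $B^{\omega_j2^{b-j}}$, the bound $|y|\le Y$ persists, and in the end $y=B^{k-1}v'_k$. The last affine map outputs $(wBy,v''_k)=u_k$. The width is $O(D)$, and the depth exceeds that of $g$ by $O(b)$.

For every real input, the second component of the output lies in $Q''$. Thus $\Exp_\mu\circ\Phi$ takes its values in the fixed compact set $K'=M_1\times\Exp_{\mu''}(Q'')$. The complement of $\bigcup_kI_k^\circ$ has $\lambda$-measure at most $CN\eta=C\eps^p$. Hence $(\Exp_\mu\circ\Phi)_\#\lambda$ is within $C\eps$ of the discrete measure in \eqref{eq:s3}, which ends the proof.
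\end{proof}

\subsection{Gaussian prior, softplus decoders and embeddings}\label{sec:finish}

The function $\psi(z)=\spl(z+1)-\spl(z)$ is an increasing diffeomorphism from $\R$ onto $(0,1)$, and $\psi'(z)\ge ce^{-|z|}$. Its piecewise linear interpolant $\tilde\psi$ at the integers satisfies the same lower bound. So $\psi(Z_1)$ and $\tilde\psi(Z_1)$ have bounded densities, where $Z_1$ is the first coordinate of $Z$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For ReLU decoders, apply Proposition~\ref{prop:core} to the law of $\tilde\psi(Z_1)$. Let $R=\lceil\sqrt{2p\log(1/\eps)}\,\rceil$. Let $\tilde\psi_R$ be the continuous function that equals $\tilde\psi$ on $[-R,R]$ and is constant on each side. It has at most $2R+1$ breakpoints, so it is a network of constant width and depth $O(R)$. Put $f_\theta(z)=\Phi(\tilde\psi_R(z_1))$. We have $\mathbb P(|Z_1|>R)\le2\eps^p$, and all outputs lie in $K'$. Hence $W_p(\nu,\nu_{\mu,\theta})\le C\eps$.

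For softplus decoders, apply Proposition~\ref{prop:core} to the law of $\psi(Z_1)$, and note that $\psi$ is one softplus layer. Let $\Phi_\kappa$ be obtained from $\Phi$ by replacing each ReLU with $\kappa^{-1}\spl(\kappa\,\cdot)$. The two activations differ by at most $\kappa^{-1}\log2$, so $\Phi_\kappa\to\Phi$ uniformly on $[0,1]$ as $\kappa\to\infty$. Take $f_\theta(z)=\Phi_\kappa(\psi(z_1))$ with $\kappa$ large.

In both cases, after dividing $\eps$ by a constant, we reach accuracy $\eps$ with size $O(\eps^{-d/2}+\log(1/\eps))$. Part (a) is the case where $M_1$ is a point. The upper bounds in (b), (c) and (d) follow from parts (ii), (iii) and (i) of Lemma~\ref{lem:sweep}, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:emb}]
For $A\in\R^{D\times L}$ and $a\in\R^D$, define on $\R^L$ the smooth map
\[
\Theta_{A,a}(u)=\Exp_\mu\big(\Phi_\kappa(u_1)+Au+a\big).
\]
Since there are no conjugate points, $\Exp_\mu$ is a local diffeomorphism. The $D\times L$ matrices of rank less than $L$ form a finite union of manifolds of codimension at least $D-L+1>L$. As $u$ ranges over $\R^L$, the matrices $A$ for which $d\Theta_{A,a}(u)$ is not injective therefore form a null set.

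On $\{u\ne\tilde u\}$, the map $(A,a,u,\tilde u)\mapsto(\Theta_{A,a}(u),\Theta_{A,a}(\tilde u))$ is a submersion to $M\times M$. The preimage of the diagonal has codimension $D>2L$, so its projection on the variables $(A,a)$ is null. Thus $\Theta_{A,a}$ is an injective immersion for almost every $(A,a)$. By compactness of $[0,1]^L$, it is then an embedding of $(0,1)^L$.

Choose such a pair close to $(0,0)$, so that the error grows by at most $\eps$. Compose with the diffeomorphism $z\mapsto u=(\psi(z_1),\dots,\psi(z_L))$. The vector $u$ is carried exactly through the softplus layers by the identity $x=\spl(x)-\spl(-x)$, at the cost of $2L$ units per layer.
\end{proof}

\section{Proof of the Polynomial Lower Bounds}\label{sec:poly}

We keep the notation of Section~\ref{sec:sym}. For $v\in\fp$, let $\Pi_c(v)$ be the orthogonal projector of $\fp$ on $\{X\in\fp:[v,X]=0\}$. The map $\Pi_c$ is semialgebraic. The next lemma says that it can be read off from the point $\Exp_ov$.

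\begin{lemma}\label{lem:flat}
There are an open set $O\subset M_c$ of full measure and a smooth submersion $\pi$ from $O$ onto a compact submanifold of $\operatorname{End}(\fp)$ of dimension $D_c-r$, such that
\[
\pi(\Exp_ov)=\Pi_c(v)\qquad\text{whenever }\Exp_ov\in O .
\]
\end{lemma}

\begin{proof}
Let $\mathrm{pr}$ be the projection on $\fp$ along $\fh$. The endomorphism
\[
\Xi(x)=\mathrm{Id}-\mathrm{pr}\circ\Ad(s_xs_o)|_\fp
\]
depends smoothly and $H$-equivariantly on $x\in M_c$. Suppose that $x=\Exp_ov$, and let $\fa$ be a Cartan subspace containing $v$. Then $\Xi(x)=\mathrm{Id}-\cosh(2\ad v)$ on $\fp$. By \eqref{eq:roots}, it vanishes on $\fa$ and equals $2\sin^2\alpha(v)$ on $\fp_\alpha$.

Let $O$ be the open set where $\Xi$ has its largest possible rank $D_c-r$. Its complement is the image by $\Exp_o$ of the vectors with $\sin\alpha(v)=0$ for some $\alpha$, so it is null by \eqref{eq:null}. For $x\in O$, let $\pi(x)$ be the orthogonal projector on $\ker\Xi(x)$. This map is smooth because the rank is constant.

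If $x=\Exp_ov\in O$, then $\ker\Xi(x)=\fa$ and $v$ is regular. Hence the centralizer of $v$ in $\fp$ is also $\fa$, and $\pi(x)=\Pi_c(v)$. Finally, $\pi$ is an equivariant map to the set of projectors on Cartan subspaces, which is a single $H$-orbit of dimension $D_c-r$. So $\pi$ is a surjective submersion.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(c)]
Put $d=D-r\ge1$ and $P=S(\eps)$, with $\eps$ small. Since $W_1\le W_p$, every probability measure on $K$ is within $W_1$-distance $\eps$ of an rVAE of size at most $P$.

\medskip\noindent\emph{Step 1: the base point.}
Identify the tangent spaces of $M_h$ with a fixed vector space by a smooth global frame. Let $K_h$ be the projection of $K$ on $M_h$. For $\zeta=(g,y)$ in the compact set $G\times K_h$, define
\[
E_\zeta(v)=(g\cdot\Exp_ov',\ \Exp_yv''),\qquad
\pi_\zeta(x)=(\pi(g^{-1}x'),\ \Log_yx''),\qquad
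\Pi(v)=(\Pi_c(v'),\ v'').
\]
The last two maps take their values in a fixed space $\R^J$. After absorbing a linear map in the last layer, every rVAE with base point in $K$ has the form $E_\zeta\circ f_\theta$.

Let $\mathfrak m$ be the normalized volume on $K$. Choose a compact set $A\subset O$ whose complement has so little volume that
\[
K_\zeta=\{x\in K:\ g^{-1}x'\in A\}
\]
satisfies $\mathfrak m(K_\zeta)\ge0.995$ for all $\zeta$. The following two properties hold, with constants $C,R$ independent of $\zeta$.
\begin{enumerate}
\item[(P1)] We have $|\pi_\zeta|\le R-1$ on $K_\zeta$, and $\mathfrak m\{x\in K_\zeta:|\pi_\zeta(x)-a|\le t\}\le Ct^d$ for all $a\in\R^J$ and $t>0$.
\item[(P2)] If $\tilde\zeta$ is within $\eps$ of $\zeta$, if $x\in K_{\tilde\zeta}$, and if $d_M(x,E_\zeta(v))<20\eps$, then $|\pi_{\tilde\zeta}(x)-\Pi(v)|\le C\eps$.
\end{enumerate}
For (P1), $\pi$ is a submersion near the compact set $A$, and the maps $\Log_y$ are uniformly bi-Lipschitz on $K_h$. For (P2), the point $\Exp_ov'$ is within $C\eps$ of $\tilde g^{-1}x'\in A$. It therefore lies in a fixed neighbourhood of $A$ on which $\pi$ is Lipschitz, and Lemma~\ref{lem:flat} applies. For the second component we use that $\Log$ is smooth on $M_h\times M_h$.

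\medskip\noindent\emph{Step 2: counting patterns.}
Let $n=\lfloor c_0\eps^{-d}\rfloor$ and $m=6n$, where $c_0\le1$ is a small constant. Fix $z_1,\dots,z_m\in\R^L$. The \emph{pattern} of a decoder is the list of truth values of the inequalities
\[
\Pi(f_\theta(z_l))_i\ge j\eps\qquad\big(l\le m,\ \ i\le J,\ \ j\in\mathbb Z,\ \ |j|\le\lceil R/\eps\rceil\big).
\]
For each $l$, the pattern either locates $\Pi(f_\theta(z_l))$ in a cube of side $\eps$, or shows that it is outside $(-R,R)^J$.

By the Tarski--Seidenberg theorem, the truth of $\Pi(v)_i\ge t$ is determined by the signs of a fixed finite family of polynomials in $(v,t)$. There are at most $2^P$ architectures of size at most $P$, and each has at most $P$ hidden units. Fix one of them. For each $z_l$ and each of the at most $2^P$ sets of active units, the pre-activations and the outputs are polynomials in $\theta$ of degree at most $P$. The signs of the pre-activation polynomials determine the true active set, layer by layer.

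The pattern is thus determined by the signs of at most $m2^P(P+C/\eps)$ polynomials of degree at most $CP$, in at most $P$ variables. By Fact~\ref{fact:warren}, the number of patterns over all architectures is at most $\exp(CP(P+\log(1/\eps)))$.

Fix an $\eps$-net of $G\times K_h$ with at most $\eps^{-C}$ points. To a pattern and a net point $\tilde\zeta$ we attach a set $X\subset K$. It consists of $K\setminus K_{\tilde\zeta}$, together with the points of $K_{\tilde\zeta}$ that $\pi_{\tilde\zeta}$ maps within $C\eps$ of one of the located cubes. By (P1),
\[
\mathfrak m(X)\le0.005+Cm\eps^d\le0.01
\]
if $c_0$ is small enough. By (P2), for every $(\zeta,\theta)$, all points of $K$ at distance less than $20\eps$ from $\{E_\zeta(f_\theta(z_l)):l\le m\}$ belong to a single one of these sets. The number of sets is at most
\[
\mathcal N=\exp\big(CP(P+\log(1/\eps))\big).
\]

\medskip\noindent\emph{Step 3: a random target.}
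Let $x_1,\dots,x_n$ have law $\mathfrak m$ and $z_1,\dots,z_m$ have law $N(0,\mathbb I_L)$, all independent. Say that $(\zeta,\theta)$ \emph{hits} $x_i$ if $d_M(x_i,E_\zeta(f_\theta(z_l)))<20\eps$ for some $l$. Let $\mathcal H$ be the largest fraction of indices $i$ hit by a single rVAE of size at most $P$. It is a lower semicontinuous, hence measurable, function of the $x_i$ and the $z_l$.

Condition on the $z_l$. The probability that at least half of the $x_i$ fall in a given set $X$ is at most $2^n(0.01)^{n/2}=5^{-n}$. Therefore
\[
\mathbb E\,\mathcal H\le\tfrac12+\mathcal N\,5^{-n}.
\]

Now condition on the $x_i$, and choose an rVAE whose law is within $\eps$ of $\frac1n\sum\delta_{x_i}$. An optimal coupling writes this law as $\frac1n\sum\lambda_i$, where the $\lambda_i$ are probability measures and
\[
\frac1n\sum_i\int d_M(x_i,\cdot)\,d\lambda_i\le\eps .
\]
For at least $0.9n$ indices, the integral is at most $10\eps$. For these indices, the rVAE gives mass at least $1/(2n)$ to the open ball of radius $20\eps$ around $x_i$. It then hits $x_i$ with probability at least $1-(1-\frac1{2n})^{6n}\ge1-e^{-3}$. Hence $\mathbb E\,\mathcal H\ge0.9(1-e^{-3})>0.85$.

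The two estimates give $\mathcal N\ge0.35\cdot5^n$, so $P(P+\log(1/\eps))\ge c\,\eps^{-d}$. For small $\eps$ this implies $P\ge c\,\eps^{-d/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Repeat Steps 2 and 3 with the Euclidean distance and a single value of $\zeta$. Take $K_\zeta=K=M$, let $\pi_\zeta$ be the inclusion of $M$ in $\R^J$, and let $E_\zeta=\Pi$. Property (P1) holds with $d=D$, and (P2) is immediate.
\end{proof}

\section{Proof of the Logarithmic Lower Bound}\label{sec:log}

Let $M$ be compact with constant nonpositive curvature. After scaling, the curvature is $0$ or $-1$. Let $x_1,\dots,x_n\in M$ be at mutual distances at least $4\delta$, where $2\delta$ is less than $1$ and less than the injectivity radius. Let $B_i$ be the open ball of radius $\delta$ around $x_i$. We first show that one affine piece of a decoder cannot concentrate on two of these balls.

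\begin{lemma}\label{lem:line}
Let $I$ be a bounded interval and $\phi(t)=\Exp_\mu(a+tv)$, with $a,v\in T_\mu M$. There is an index $i_0$ such that
\[
\sum_{i\ne i_0}|\{t\in I:\phi(t)\in B_i\}|\le6\,\Big|\Big\{t\in I:\phi(t)\notin\bigcup_iB_i\Big\}\Big| .
\]
\end{lemma}

\begin{proof}
The case $v=0$ is clear. Otherwise, an affine change of $t$ gives $|v|=1$ and $a\perp v$. Lift $\phi$ to a curve $\tilde\phi$ in the universal cover. We claim two properties.
\begin{enumerate}
\item[(1)] The speed $V(t)$ of $\tilde\phi$ is a nondecreasing function of $|t|$.
\item[(2)] On each half-line $t\ge0$ and $t\le0$, an arc whose endpoints are at distance $l\le1$ has length at most $3l$.
\end{enumerate}
Both are clear in the flat case or if $a=0$, since $\tilde\phi$ is then a geodesic.

In the remaining case, $\tilde\phi$ lies in a totally geodesic hyperbolic plane, with polar coordinates $\varrho=\sqrt{|a|^2+t^2}$ and $\vartheta=\arctan(t/|a|)$. Thus
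\[
V^2=\dot\varrho^2+\sinh^2\!\varrho\;\dot\vartheta^2=1+|a|^2\,\frac{\sinh^2\varrho-\varrho^2}{\varrho^4}.
\]
The last fraction is a power series in $\varrho$ with nonnegative coefficients, which gives (1).

On a half-line both coordinates are monotone. Consider an arc whose endpoints have radii $\varrho_1\le\varrho_2$ and angular difference $\beta\le\pi/2$. Its length is at most $\varrho_2-\varrho_1+\beta\sinh\varrho_2$. The distance $l'$ from the outer endpoint to the radial geodesic through the inner one satisfies $\sinh l'=\sinh\varrho_2\sin\beta$ and $l'\le l$. So the length is at most $l+\frac\pi2\sinh l\le3l$, which gives (2).

Let $t_*$ minimize $|t|$ on the closure of $I$. Let $i_0$ be the index with $d_M(\phi(t_*),x_{i_0})<2\delta$ if there is one, and any index otherwise. We treat the part $I_+$ of $I$ to the right of $t_*$; the other part is symmetric. If $I_+$ is nonempty, it lies in $[0,\infty)$.

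Let $\tilde x$ be a lift of some $x_i$ with $i\ne i_0$, and suppose that $\tilde\phi$ enters the ball $B(\tilde x,\delta)$ during $I_+$. Let $t_1$ and $t_2$ be the infimum and the supremum of the times of $I_+$ spent in this ball. By (1) and (2),
\[
t_2-t_1\le6\delta/V(t_1).
\]
Since $\tilde\phi(t_*)\notin B(\tilde x,2\delta)$, there is a last time $t_0\in[t_*,t_1)$ at which $\tilde\phi$ is outside $B(\tilde x,2\delta)$. During $(t_0,t_1)$ the curve stays in the shell $B(\tilde x,2\delta)\setminus B(\tilde x,\delta)$ and travels a length at least $\delta$. By (1),
\[
t_1-t_0\ge\delta/V(t_1).
\]
The shells of distinct lifts are disjoint, and they project outside $\bigcup_iB_i$. Summing $t_2-t_1\le6(t_1-t_0)$ over the lifts proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(d)]
Let $\eps$ be small and $n=\lceil\eps^{-1/2}\rceil$. Choose the points $x_i$ in $K$, with $\delta=c\,n^{-1/D}$. Suppose that a ReLU decoder of size at most $P$, with any base point, satisfies $W_1(\frac1n\sum\delta_{x_i},\nu_{\mu,\theta})\le\eps$.

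Let $A_i\subset\R^L$ be the preimage of $B_i$ by $\Exp_\mu\circ f_\theta$, and let $A_0$ be the complement of their union. Mass that ends in $B_i$ without coming from $x_i$, or that ends outside all the balls, travels a distance at least $\delta$. Hence
\[
\mathbb P(Z\in A_0)\le\eps/\delta,\qquad\mathbb P(Z\in A_i)\le1/n+\eps/\delta\quad(1\le i\le n).
\]
The sets of active units divide $\R^L$ into at most $2^P$ convex regions, and $f_\theta$ is affine on each. Fix a ball $\Omega\subset\R^L$ of Gaussian measure at least $1/2$, and let $Z,Z'$ be independent latent variables. By the Cauchy--Schwarz inequality, they lie in $\Omega$ and in the same region with probability at least $2^{-P}/4$. On this event, one of three things happens.

First, one of the two points may lie in $A_0$. This has probability at most $2\eps/\delta$.

Second, both may lie in the same $A_i$ with $i\ge1$. This has probability at most $1/n+\eps/\delta$.

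Third, they may lie in $A_i$ and $A_j$ with distinct $i,j\ge1$. Let $\mathcal E$ be the set of such pairs in $\Omega^2$ with both points in the same region. Write a pair as $(y+tu,\,y+t'u)$, with $u$ a unit vector and $y\in u^\perp$. By polar coordinates and Fubini's theorem, the Lebesgue measure on pairs is a constant times $|t-t'|^{L-1}\,dt\,dt'\,dy\,du$.

A line meets the part of a region inside $\Omega$ in an interval $I$ of bounded length. In a pair of $\mathcal E$, at least one of the two indices differs from the index $i_0$ of Lemma~\ref{lem:line}. So the pairs $(t,t')\in I^2$ that belong to $\mathcal E$ have measure at most $12\,|I|\,|I\cap A_0|$. Summing over the regions and integrating over the lines gives $|\mathcal E|\le C|A_0\cap\Omega|$. The Gaussian density is bounded above and below on $\Omega$, so this case has probability at most $C\,\mathbb P(Z\in A_0)\le C\eps/\delta$.

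Altogether,
\[
2^{-P}\le C\big(1/n+\eps\,n^{1/D}\big)\le C\eps^{1/2}.
\]
Therefore $S(\eps)\ge\frac12\log_2(1/\eps)-C$.
\end{proof}

\end{document}
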